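# FIBONACCI SEARCH BELOW TWICE THE RESOLUTION

Claude

*Autonomous unpublished manuscript*

Locating the maximum of a unimodal function with few measurements is a basic problem of experimental work. Kiefer [1] solved it for exact measurements, and Johnson (see [2]) gave another proof. Oliver and Wilde [3] allowed for a resolution $\delta$, the spacing needed to tell two readings apart. Avriel and Wilde [4] proved the resulting symmetric Fibonacci search optimal among plans that keep all evaluations at least $\delta$ apart, for final intervals of length at least $2\delta$. Later work treats simultaneous evaluations [5], delays [6], and a prescribed first evaluation [7]. Unreliable comparisons have also been studied in sorting [8] and in golden section search [9]. We know of no optimality result, however, for final intervals shorter than $2\delta$.

The present paper shows that without the separation rule every final length greater than $\delta$ can be reached, and finds the cost. If nothing is assumed about readings less than $\delta$ apart, the golden ratio gives way to $\sqrt[3]{3}$ in the last part of the search. For final lengths between $\delta$ and $2\delta$, the least number of evaluations is found exactly for starting intervals of length at most $2\delta$, and to within one for those longer than $5\delta$. For an infinite sequence of resolutions, the longest starting interval is found exactly for every number of evaluations. If the only error is rounding, the ratio is $2$ instead of $\sqrt[3]{3}$.

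Let $g(x)$ be the reading obtained at the point $x$ of $[a,b]$, and let $x^*$ be the point sought. Assume only that

$$(1)\qquad g(x)<g(x')\ \text{ if } x+\delta\le x'\le x^*,\qquad g(x)>g(x')\ \text{ if } x^*\le x\le x'-\delta .$$

For $x'-x\ge\delta$ it follows that

$$(2)\qquad g(x)\le g(x')\ \text{ implies } x^*>x,\qquad g(x)\ge g(x')\ \text{ implies } x^*<x'.$$

A strategy chooses at most $n$ points in succession, each as a function of the earlier readings. It then names a final interval, which must contain $x^*$ whenever (1) holds. The points may be arbitrarily close together.

As in [4], take the required final length as the unit. Suppose $0<\delta<1$, put $\varepsilon=1-\delta$, and let $D_n$ be the supremum of the starting lengths that $n$ evaluations can handle. For $\delta\le 1/2$, the optimum found in [4] is

$$(3)\qquad F_{n+1}-F_{n-1}\delta ,$$

where $F_0=0$, $F_1=1,\dots$ are the Fibonacci numbers. Our concern is the range $\delta>1/2$. It involves the familiar numbers $T_n$, the largest product of positive integers with sum $n$:

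$$(4)\qquad T_0=T_1=1,\quad T_2=2,\quad T_3=3,\quad T_4=4,\qquad T_{n+3}=3T_n\quad(n\ge2).$$

The plan to be studied consists of stages, each following the symmetric rule of [3,4]. After the first evaluation of a stage, every new point is the mirror image, in the current interval, of the point retained, and (2) is used to discard an end piece. There are two kinds of stage.

- A *Fibonacci stage* of $j\ge2$ evaluations starts on an interval of length $F_{j+2}\delta$, at distance $F_j\delta$ from an end.
- An *arithmetic stage* of $h\ge2$ evaluations starts on an interval of length $\delta+he$, where $e>0$, at distance $e$ from an end.

**Lemma 1:** A Fibonacci stage ends with length $2\delta$, and an arithmetic stage ends with length $\delta+e$. Hence $D_n\ge\delta+T_n\varepsilon$ for all $n$, and $D_{k+j}\ge F_{j+2}\delta$ if $j\ge2$ and $T_k\varepsilon\ge\delta$.

**Proof:** Let the length be $F_{i+1}\delta$, $i\ge3$, with a point at distance $F_{i-1}\delta$ from an end. Its mirror image is $F_{i-2}\delta\ge\delta$ away. Thus (2) leaves the same configuration with $i-1$ in place of $i$, and the stage ends at $F_3\delta=2\delta$.

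Likewise, let the length be $\delta+ie$, $i\ge2$, with a point at distance $e$ from an end. Its mirror image is $\delta+(i-2)e\ge\delta$ away, and again $i$ drops by one.

An arithmetic stage therefore divides the excess of the length over $\delta$ by $h$. For $n\ge2$, a succession of such stages with $n$ evaluations in all divides it by $T_n$, and for $n\le1$ there is nothing to prove. Putting a Fibonacci stage first gives the last assertion. A shorter interval is handled by extending it to the right and discarding the right end piece whenever a point falls beyond $b$. ∎

Note that this plan restarts the symmetric rule repeatedly, abandoning the point it has retained. It also compares each reading with only one earlier reading. The main result limits what any other plan can gain.

**Theorem 1:** Let $1/2<\delta<1$, $k\ge1$, and $T_k\varepsilon\le\delta$. Then

$$(5)\qquad D_n=\delta+T_n\varepsilon\qquad(n\le k+2),$$

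$$(6)\qquad D_{k+j}\le F_{j+2}\,\delta\qquad(j\ge3).$$

Equality holds in (6) if $T_k\varepsilon=\delta$. Thus $D_n$ is determined for every $n$ when $\delta=\frac23,\frac34,\frac45,\frac67,\frac9{10},\frac{12}{13},\dots$.

For example, $\delta=\frac23$ gives $D_1,\dots,D_7=1,\frac43,\frac53,2,\frac{10}3,\frac{16}3,\frac{26}3$.

The proof uses a game. A *position* $P=(l,r,M)$ consists of an interval $[l,r]$ and a finite set $M\subset(l,r)$ of diameter less than $\delta$. The searcher moves by naming a new point $z\in(l,r)$.

If $M\cup\{z\}$ has diameter less than $\delta$, then $z$ is added to $M$ and the move is called *quiet*. Otherwise $z$ lies on one side of $M$, and it is paired with the nearest point of $M$ at distance at least $\delta$. Call the two points $x<y$. The opponent replaces the interval by $[l,y]$ or by $[x,r]$, keeping those points of $M\cup\{z\}$ that are interior to it. In either case their diameter is less than $\delta$.

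The opponent may also shorten the interval at any time, dropping the points that are no longer interior. The searcher wins when $r-l\le1$. Let $d_n$ be the supremum of the lengths of positions with $M$ empty that can be won in $n$ moves.

**Lemma 2:** $D_n\le d_n$.

**Proof:** Suppose the opponent can survive $n$ moves from $(a,b,\emptyset)$. Treat the evaluations of a given strategy as moves. A repeated evaluation, or one outside $(l,r)$, counts as a pass, which cannot help the searcher. We supply readings so that any two evaluated points with $x'-x\ge\delta$ satisfy

$$(7)\qquad g(x)<g(x')\ \text{ if } x'<r,\qquad g(x)>g(x')\ \text{ if } x>l .$$

Shortening the interval preserves (7). Let $z$ be a new point, and let $[l,r]$ be the interval after the opponent's reply.

If $l<z<r$, give $z$ a reading above all earlier ones. Then (7) holds, because the evaluated points in $(l,r)$ are less than $\delta$ apart. If $z\ge r$, its reading must lie below those in $(l,z-\delta]$ and above those in $[z+\delta,b]$. These demands are compatible by (7). The case $z\le l$ is symmetric.

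At the end $r-l>1$, and by (7) the readings agree with (1) for every $x^*\in(l,r)$. It remains to extend them to $[a,b]$ for such an $x^*$. Write $w\prec x$ when (1) demands $g(w)<g(x)$. This relation is transitive and implies $|x-x^*|<|w-x^*|$. Choose a constant $C$ below all the readings, and at each unevaluated $x$ put

$$g(x)=\max\big(\{C\}\cup\{g(w): w\prec x,\ w\text{ evaluated}\}\big)+\frac{\eta}{1+|x-x^*|}.$$

For small $\eta>0$ this satisfies (1). Hence no interval of unit length is a valid answer. ∎

Define the *rank* of a position as $|M|$ plus the least number of moves needed to win it. Deleting a point of $M$ costs the searcher at most one move, since a quiet move puts it back. So deletion does not raise the rank, and a position of rank at most $\rho$ has length at most $d_\rho$. Shortening the interval lowers the rank by at least the number of points dropped.

**Lemma 3:** Let $P=(l,r,M)$ have length greater than $1$ and rank $\rho$, and let it need exactly $n$ moves. After a reflection if necessary, there are $x,y\in(l,r)$ with $y-x\ge\delta$ and the following properties. Every $m\in M$ satisfies $|m-x|<\delta$ and $m<y$, and none lies in $(x,y-\delta]$. The positions

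$$(8)\qquad P'=(l,\,y,\,M\cup\{x\}),\qquad P''=(x,\,r,\,\{m\in M:m>x\}\cup\{y\})$$

can be won in $n-1$ moves if $x\in M$, and in $n-2$ moves otherwise. Consequently

$$(9)\qquad \operatorname{rank}P'\le\rho-1,\qquad \operatorname{rank}P''\le\rho-1-\#\{m\in M:m<x\}.$$

**Proof:** Follow a winning strategy, with no voluntary shortening, until the first move that is not quiet. Say that $h$ quiet moves precede it. Reflect so that this move is the right point $y$ of the pair $x<y$. Both replies can be won in $n-h-1$ moves.

Now delete from each reply all the quietly added points other than $x$. There are at most $h$ of them if $x\in M$, and at most $h-1$ otherwise. This gives (8), and (9) follows by counting points. ∎

Call $m\in M$ *wide* if $m-l\ge\delta$, $r-m\ge\delta$, and $r-l>2\delta$. Call a position *narrow* if it has no wide point.

We next attach weights to a position. For $l\le\xi\le r-\delta$, let $u$ be the number of points of $M$ less than $\xi$, and $v$ the number greater than $\xi+\delta$. At least one of $u,v$ is zero. For $p,q\in\{2,3\}$, give $\xi$ the weight

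$$1\ \text{ if } u=v=0,\qquad 3^{1-v}/p\ \text{ if } v\ge1,\qquad 3^{1-u}/q\ \text{ if } u\ge1 .$$

Let $W_{pq}(P)$ be the integral of this weight over $[l,r-\delta]$, taken as zero if $r-l\le\delta$.

Define $t_n$ for all integers $n$ by $t_0=1$, $t_1=4/3$, $t_2=2$, and $t_{n+3}=3t_n$. Thus $t_n=T_n$ for $n=0$ and for $n\ge2$. Checking three consecutive values of $n$ gives

$$(10)\qquad t_{n+1}\ge\tfrac43t_n,\quad t_{n+2}\ge2t_n,\quad t_{n+1}+t_{n-1}\ge2t_n,\quad t_n+t_{n-1}+t_{n-3}\le t_{n+2}.$$

Put

$$V_{33}(n)=t_n,\qquad V_{23}(n)=V_{32}(n)=\tfrac12t_{n+2},\qquad V_{22}(n)=\tfrac12(t_{n+1}+t_{n-1}).$$

By (10), each of these sequences satisfies

$$(11)\qquad V(n)\ge t_n,\qquad V(n)\ge\tfrac43V(n-1),\qquad V(n)\ge2V(n-2).$$

**Lemma 4:** Suppose all positions of rank less than $\rho$ are narrow. If $P$ has rank at most $\rho$ and can be won in $n$ moves, then $W_{pq}(P)\le V_{pq}(n)\,\varepsilon$ for all $p,q\in\{2,3\}$.

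**Proof:** By induction on $n$, which may be taken as small as possible. If $r-l\le1$, then $W_{pq}(P)\le\varepsilon$ and we are done. Otherwise apply Lemma 3. A reflection merely interchanges $p$ and $q$. By (9), $P'$ and $P''$ are narrow, so

$$x-l\le\delta,\qquad r-y\le\delta .$$

Let $c$ be the number of $m\in M$ with $m\le x$. The weights of $P'$ are defined on $[l,y-\delta]$, and those of $P''$ on $[x,r-\delta]$. The counts compare as follows.

- On $[l,x)$, the positions $P$ and $P'$ have the same $u$ and $v$.
- On the overlap $(x,y-\delta)$, $P$ has $u=c$ and $v=0$. There $P'$ has $u=c$ if $x\in M$ and $u=c+1$ otherwise, while $P''$ has $v=1$.
- On $(y-\delta,r-\delta]$, both $P$ and $P''$ have $v=0$, and $u$ is larger by $c$ in $P$.

Let $\omega$ be the weight of $P$ on the overlap. In each of the following cases, the stated relation between the $W$'s holds pointwise for the weights, apart from endpoints.

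*Case 1: $x\notin M$ and $c=0$.* Here $\omega=1=\frac12+\frac12$, and

$$(12)\qquad W_{pq}(P)=W_{p2}(P')+W_{2q}(P'').$$

By induction this is at most $\varepsilon$ times $V_{p2}(n-2)+V_{2q}(n-2)$. That sum equals $t_n$ if $p=q=3$, equals $\frac12(t_n+t_{n-1}+t_{n-3})$ if $p\ne q$, and equals $2V_{22}(n-2)$ if $p=q=2$. By (10) and (11) it never exceeds $V_{pq}(n)$.

*Case 2: $x\notin M$ and $c\ge1$.* Here $\omega\le\frac12$, so $\omega\le\frac\omega3+\frac13$, and

$$W_{pq}(P)\le W_{pq}(P')+W_{33}(P'')\le\big(V_{pq}(n-2)+t_{n-2}\big)\varepsilon\le V_{pq}(n)\,\varepsilon .$$

*Case 3: $x\in M$, and either $c\ge2$ or $q=3$.* Here $\omega\le\frac13$, and

$$W_{pq}(P)\le W_{pq}(P')+\tfrac13W_{33}(P'')\le\big(V_{pq}(n-1)+\tfrac13t_{n-1}\big)\varepsilon\le V_{pq}(n)\,\varepsilon .$$

*Case 4: $x\in M$, $c=1$, and $q=2$.* Here $\omega=\frac12=\frac13+\frac16$, and

$$W_{p2}(P)=W_{p3}(P')+\tfrac12W_{33}(P'')\le\big(V_{p3}(n-1)+\tfrac12t_{n-1}\big)\varepsilon=V_{p2}(n)\,\varepsilon .\qquad∎$$

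**Proof of Theorem 1:** By Lemmas 1 and 2 it is enough to bound $d_n$ from above. We use five steps.

*Step 1: Every position of rank at most $k+1$ is narrow.*

Suppose not, and let $\rho\le k+1$ be the least rank at which a wide point $m$ occurs. By deletion we may take $M=\{m\}$, so that $\rho-1$ moves suffice.

If $k=1$, Lemma 3 forces $x=m$, and $P'$ is won without a move. But its length is at least $2\delta>1$, a contradiction. If $k\ge2$, Lemma 4 applies. The weight is $1$ on $[m-\delta,m]$ and positive on the rest of $[l,r-\delta]$. Hence

$$\delta<W_{33}(P)\le t_{\rho-1}\varepsilon\le T_k\varepsilon\le\delta ,$$

again a contradiction.

*Step 2: Equation (5) holds.*

Lemma 4 is now available with $\rho=k+2$. For empty $M$ it gives $d_n\le\delta+t_n\varepsilon$ when $n\le k+2$. Also $d_1=1$, since the first move is quiet. This proves (5). Since $T_{k+1}\le2T_k$ and $T_{k+2}\le3T_k$, we also have

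$$(13)\qquad d_{k+1}\le3\delta,\qquad d_{k+2}\le4\delta .$$

*Step 3: A position of rank at most $k+2$ with a wide point has length at most $3\delta$.*

Take $M=\{m\}$ with $m$ wide, and apply Lemma 3. By Step 1, $P'$ and $P''$ are narrow, so $x\le l+\delta\le m$ and $r-y\le\delta$. If $x=m$, the narrowness of $P'$ gives $y-l\le2\delta$, and we are done.

If $x<m$, then $P'$ and $P''$ can be won in $k-1$ moves. For $k=1$ this gives $r-l\le2-\delta<3\delta$. For $k\ge2$, equation (12) and Lemma 4 give

$$\tfrac12(r-l)=W_{22}(P)\le2V_{22}(k-1)\,\varepsilon=(t_k+t_{k-2})\,\varepsilon\le\tfrac32\delta .$$

*Step 4: If $(l,r,\{m\})$ has rank at most $k+3$, and $m-l$ and $r-m$ are both at least $\delta$, then both are at most $3\delta$.*

Apply Lemma 3. Shortening $P'$ to $[l,m]$ drops $m$ and leaves rank at most $k+1$. Hence $m-l\le3\delta$ by (13).

Suppose that $r-m>3\delta$. Step 3 applied to $P'$ gives $y-m\le2\delta$. Thus $r-y>\delta$, and $y$ is wide in $P''$. If $m<x$, then $P''$ has rank at most $k+1$ by (9), contrary to Step 1. If $x\le m$, then $P''$ has length greater than $3\delta$, contrary to Step 3.

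*Step 5: Inequality (6) holds.*

Let a position with $M$ empty and length $L>1$ be winnable in $n$ moves, and apply Lemma 3. Put $e=\max(x-l,\,r-y)$ and $f=y-x\ge\delta$, so that $L\le2e+f$.

One of $P'$, $P''$ has rank at most $n-1$ and a single point, which divides its interval into parts $e$ and $f$. Hence $e+f\le d_{n-1}$, and shortening gives $e\le d_{n-2}$. As in the classical argument [2,4],

$$(14)\qquad d_n\le d_{n-1}+d_{n-2}.$$

Let $n=k+3$. If $e\le\delta$, then $L\le\delta+d_{k+2}\le5\delta$. If $e>\delta$, the point is wide, so $e+f\le3\delta$ by Step 3, and $L\le2(e+f)-f\le5\delta$. Thus $d_{k+3}\le5\delta=F_5\delta$.

Let $n=k+4$. Step 4 gives $e\le3\delta$, so $d_{k+4}\le3\delta+5\delta=F_6\delta$. Now (14) proves (6) for all $j\ge3$. The case of equality follows from Lemma 1. ∎

**Corollary:** Let $1/2<\delta<1$, and let the starting length be $D>5\delta$. Let $j$ and $k$ be the least integers with $F_{j+2}\delta\ge D$ and $T_k\varepsilon\ge\delta$. Then $j+k$ evaluations suffice, and at least $j+k-1$ are necessary. If $T_k\varepsilon=\delta$, all $j+k$ are necessary. In particular, with $\varphi=(1+\sqrt5)/2$, the least number of evaluations is

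$$(15)\qquad \log_\varphi D+3\log_3(1/\varepsilon)+O(1),$$

uniformly in $D$ and $\delta$.

**Proof:** Sufficiency is Lemma 1. We have $j\ge4$ and $k\ge2$, so (6) with $j-1$ and $k-1$ gives $D_{j+k-2}\le F_{j+1}\delta<D$. If $T_k\varepsilon=\delta$, use (6) with $j-1$ and $k$ instead. ∎

With the same $k$, Theorem 1 applied to $k-1$ gives (5) for all $n\le k+1$. Since $D_k\ge2\delta$, this settles every starting length up to $2\delta$. The exact value of $D_n$ for large $n$ remains open when $\delta>1/2$ is not one of the special values in Theorem 1.

Observe also that (14) holds for every $\delta<1$, and that $d_1=1$ and $d_2\le2-\delta$. So for $\delta\le1/2$ the value (3) cannot be improved by dropping the separation rule.

The opponent of Lemma 2 may reverse the true order of two nearby readings. This cannot happen if the only error is rounding. Call the readings *rounded* if, in addition to (1), $g$ is nondecreasing on $[a,x^*]$ and nonincreasing on $[x^*,b]$. Let $R_n$ be the analogue of $D_n$ for such readings.

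**Theorem 2:** Let the readings be rounded and $1/2<\delta<1$. If $n\ge4$ and $2^{n-2}\varepsilon<1$, then

$$(16)\qquad R_n=\delta+(3\cdot2^{n-3}-1)\,\varepsilon .$$

For a starting length $D>5\delta$, the least number of evaluations is $\log_\varphi D+\log_2(1/\varepsilon)+O(1)$, uniformly in $D$ and $\delta$.

Every strict inequality between two readings is now informative, so a simpler description of the search will do. A *state* $(\alpha,s,\beta)$ is an interval containing $x^*$, of length $L=\alpha+s+\beta$. It is divided into three parts by two points with equal readings at distance $s<\delta$, which coincide if $s=0$. An evaluation in the right part, at distance $f<\beta$ from the middle part, gives

$$(17)\qquad(\alpha,s,f),\qquad(f,0,\beta-f),\qquad(\alpha,s+f,\beta-f),$$

according as the reading is lower, higher, or equal with $s+f<\delta$. An equal reading with $s+f\ge\delta$ gives the first state, by (2). Evaluations in the left part are symmetric.

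An opponent can choose freely among these outcomes. He assigns the reading $0$ to $a$ and $b$, and $1$ to the first interior point, and maintains the polygon through all the readings. This polygon rises to the middle part and then falls, and its flat pieces are shorter than $\delta$.

He produces a lower reading by linear interpolation, and a higher one by a new maximum. Evaluations in the middle part or outside the interval are also answered by interpolation, and they leave the state unchanged. Every interior point of the interval remains a possible $x^*$, a higher vertex being added there if necessary. Thus (17) describes the problem exactly.

**Lemma 5:** Put $\mu=\min(\alpha,\ \beta,\ 1-s,\ L-\delta)$, and let $i\ge1$. If $i$ further evaluations suffice from $(\alpha,s,\beta)$, then $\mu\le2^{i-1}\varepsilon$. The converse holds if $\alpha,\beta\le1$.

**Proof:** By induction on $i$. If $L\le1$, then $\mu\le\varepsilon$ and both assertions hold. So let $L>1$.

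For $i=1$, a successful evaluation, say on the right, must exclude the third outcome of (17). Hence $s+f\ge\delta$, and the other outcomes require $\alpha\le\varepsilon$ and $\beta\le1$. Conversely, if $\mu\le\varepsilon$, we may suppose $\alpha\le\varepsilon$, because $1-s$ and $L-\delta$ exceed $\varepsilon$. Then $f=\delta-s$ succeeds when $\beta\le1$.

For $i\ge2$ put $A=2^{i-2}\varepsilon$. Suppose $\mu>2A$ and $i$ evaluations suffice. By induction the next one must change the state, and we may take it on the right. The first outcome of (17) shows that one of $f$ and $\alpha+s+f-\delta$ is at most $A$. The third shows that one of $\beta-f$ and $1-s-f$ is at most $A$, and this is automatic if $s+f\ge\delta$. The four possible sums are $\beta$, $1-s$, $L-\delta$, and $\alpha+\varepsilon$. Each exceeds $2A$, a contradiction.

Conversely, let $\alpha,\beta\le1$ and $A<\mu\le2A$. A higher reading ends the search at once. If $\beta\le2A$ or $1-s\le2A$, take $f=A$. If $L-\delta\le2A$, take $f=\beta-A$. The case $\alpha\le2A$ is symmetric to the first. In each case both remaining outcomes have $\mu\le A$, and the induction applies. ∎

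**Proof of Theorem 2:** The case $i=1$ above gives $R_2\le\delta+2\varepsilon$. Let $n\ge3$, and suppose that $A=2^{n-3}\varepsilon<\frac12$. Consider a successful strategy on an interval of length $L$.

If either of its first two evaluations is wasted, then $L\le R_{n-1}$. Otherwise they divide the interval into parts $\alpha,f,\beta$. Then $n-2$ evaluations suffice from $(\alpha,0,f)$, from $(f,0,\beta)$, and, if $f<\delta$, from $(\alpha,f,\beta)$. In particular $\alpha+f$ and $f+\beta$ are at most $R_{n-1}$. So $L\le R_{n-1}+A$ if $\min(\alpha,\beta)\le A$.

Suppose instead that $\alpha,\beta>A$, and that $L>\delta+A$. Then $f\ge1-A>A$, either by Lemma 5 or because $f\ge\delta$. Lemma 5 now shows that $\alpha+f$ and $f+\beta$ are at most $\delta+A$. Hence

$$L\le2(\delta+A)-(1-A)=\delta+3A-\varepsilon .$$

Since $A\ge\varepsilon$, in all cases $R_n\le\max(R_{n-1}+A,\ \delta+3A-\varepsilon)$. This gives $R_3\le\delta+3\varepsilon$, and by induction the upper bound in (16).

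To attain it for $n\ge4$, take $f=1-A<\delta$ and $\alpha=\beta=2A-\varepsilon<1$. The first two outcomes have length $\delta+A$, and the third has $1-s=A$. By Lemma 5, $n-2$ more evaluations suffice in each case.

Finally, let $n_0$ be the largest $n$ with $2^{n-2}\varepsilon<1$. The bounds just proved give $R_{n_0}\le5/2$. We also have $R_n\le R_{n-1}+R_{n-2}$. Indeed, from the first state $(\alpha,0,\beta)$, a higher second reading on the right shows that $\beta\le R_{n-1}$. After a lower one the opponent can treat the left part as a fresh interval, so $\alpha\le R_{n-2}$. Therefore $R_{n_0+j}\le\frac52F_{j+2}$, which gives the required lower bound on the number of evaluations.

For the upper bound, run a Fibonacci stage and then evaluate at the midpoint of the remaining interval. Lemma 5, applied to $(\delta,0,\delta)$, finishes the search in $\log_2(1/\varepsilon)+O(1)$ further evaluations. ∎
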